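# ORACLE SIZE-CONDITIONAL CONTROL VARIATES IN LINEAR MEMORY FOR UNBIASED SEMI-VALUE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-values such as the Shapley value depend on all $2^n$ coalitions of $n$ players, so they are estimated from sampled utilities. The recent estimator SLICE does this without bias, in $O(n)$ memory and $O(n)$ time per query. However, its query bound depends only on the range of the utility, its variance reduction is guaranteed only for population-optimal coefficients, and all coalition sizes share one slope direction. We propose SWEEP, which removes these restrictions. Split the sizes into any $J$ bands, and let $\sigma^2$ be the residual variance of the best control with one mean per size and one slope per band. From $T\gtrsim nJ/\eta^2$ queries, SWEEP is unbiased and has mean squared error at most $(1+\eta)nD^\star\sigma^2/T$, where $D^\star=O(1)$ for the usual semi-values. The bound has no additive term, and the memory stays $O(n)$ even when the control has $\Theta(n^2)$ coefficients. The budget order $nJ$ is necessary, and with one band per size the leading constant is asymptotically optimal. SWEEP also satisfies a dimension-free Bernstein inequality and, for the usual semi-values, needs only $O(\eta^{-2}\log n)$ arithmetic operations per query.

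## 1 INTRODUCTION

A semi-value (Dubey et al., 1981) scores each of $n$ players by averaging its marginal contributions to a utility function $U$. The Shapley, Beta Shapley and weighted Banzhaf values are the standard examples in feature attribution and data valuation. An estimator is judged by its mean squared error (MSE) $\mathbb E\|\hat\phi-\phi\|_2^2$, by the number of queries it needs for error $\epsilon$ with probability $1-\delta$, and by its time and memory.

Earlier work falls into two lines (Section F). Regression methods exploit linear structure in $U$ (Musco & Witter, 2025; Witter et al., 2025; Liu et al., 2026), but they solve a dense least-squares problem or train a surrogate. Linear-memory methods avoid this cost. ADALINA (Li et al., 2026) needs $O(nD^\star C^2\epsilon^{-2}\log(1/\delta))$ queries when $|U|\le C$ and subtracts a scalar control variate. SLICE (Anonymous, 2026) keeps this bound, removes ADALINA's bias, and adds size-wise mean and linear controls.

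SLICE leaves three gaps. First, its concentration bound (Theorem 5.4 there) gains nothing from the controls, even if they fit $U$ perfectly. Second, its variance reduction (Theorem 5.6 there) assumes population-optimal coefficients, and for fitted coefficients it is conditional. Third, its slopes at different sizes are multiples of one vector. Separate slopes would appear to need $\Theta(n^2)$ memory.

SWEEP closes these gaps by giving up independent sampling. It visits bands of sizes one at a time and reuses its memory. In each band it fits a control that is exact on linear games, then corrects it with cyclic shifts of a random coalition. Both steps rest on one observation: within a fixed size, any linear rule that is exact on linear games becomes unbiased on all games once the players are randomly relabelled.

We prove the following.

- SWEEP is unbiased (Theorem 5.1). With the coefficients it actually fits, its MSE is at most $(1+\eta)nD^\star\sigma^2/T$ (Theorem 5.4). With one band per size, this is at most $1+\eta$ times the MSE of SLICE under any predictable coefficients, and it can be zero where SLICE's is positive.
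- In the query bound, $D^\star C^2/\epsilon^2$ improves to $D^\star\sigma^2/\epsilon^2+C\sqrt{D^\star}/\epsilon$, and $\sigma$ need not be known (Theorem 5.2, Corollary 5.3).
- The budget threshold and the leading constant are optimal, even among adaptive, biased estimators with unlimited memory (Theorem 5.6).
- Memory is $O(n)$. The time per query is always $O(n)$, and is $O(\eta^{-2}\log n)$ for the three standard families (Theorem 5.7).

## 2 PRELIMINARIES

### 2.1 Semi-values

Let $n\ge3$ and $U:2^{[n]}\to\mathbb R$ with $|U|\le C$. Given $m_1,\dots,m_n\ge0$ with sum one, define
$$\phi_i(U)=\sum_{S\not\ni i}m_{|S|+1}\binom{n-1}{|S|}^{-1}\big(U(S\cup\{i\})-U(S)\big).$$
The weights are a *binomial mixture* if $m_s=\int_0^1\binom{n-1}{s-1}t^{s-1}(1-t)^{n-s}\,d\nu(t)$ for a probability measure $\nu$. The three standard families have this form. Unless stated otherwise, the weights are arbitrary.

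For $1\le s\le n-1$, let $\mathbb E_s$ average over coalitions of size $s$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $x_S=P\mathbf 1_S$ and $v_s=\frac{s(n-s)}{n(n-1)}$. Vector norms are Euclidean. Then
$$\mathbb E_s x_S=0,\qquad \mathbb E_s[x_Sx_S^\top]=v_sP,\qquad \|x_S\|^2=(n-1)v_s. \tag{1}$$
So the least-squares affine fit to a game $f$ at size $s$ is $\mu_s(f)+\langle b_s(f),x_S\rangle$, where
$$\mu_s(f)=\mathbb E_sf,\qquad b_s(f)=\mathbb E_s[f(S)x_S]/v_s .$$

### 2.2 Optimal sampling distribution

Put
$$a_s=m_s-m_{s+1},\qquad w_s=\frac{(n-s)m_s+sm_{s+1}}{n-1},\qquad y_S=a_s\mathbf 1+\frac{w_s}{v_s}x_S .$$
The coordinates of $y_S$ are $nm_s/s$ on $S$ and $-nm_{s+1}/(n-s)$ off $S$. Hence
$$\|y_S\|^2=na_s^2+(n-1)\frac{w_s^2}{v_s}=n\kappa_s^2,\qquad \kappa_s:=\sqrt{n\Big(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\Big)}. \tag{2}$$
Let $\mathcal I=\{s:\kappa_s>0\}$ and $b_\partial=(m_nU([n])-m_1U(\emptyset))\mathbf 1$. Collecting the coefficient of each $U(S)$ gives
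$$\phi(U)=b_\partial+\sum_{s\in\mathcal I}\phi^s(U),\qquad \phi^s(f):=\mathbb E_s[f(S)y_S]=a_s\mu_s(f)\mathbf 1+w_sb_s(f). \tag{3}$$
As in Li et al. (2026), let $D^\star=(\sum_s\kappa_s)^2$ and $q_s^\star=\kappa_s/\sqrt{D^\star}$. We write $q^\star(I)=\sum_{s\in I}q_s^\star$. For the standard families with fixed parameters, $D^\star=O(1)$ (Li & Yu, 2024).

### 2.3 Cost model

Arithmetic and index operations and random draws have unit cost, and memory is counted in stored numbers. Evaluating $U$ is charged separately, as one query. A coalition is passed to $U$ as a constant-size handle that supports membership tests in $O(1)$ time. If $U$ requires an explicit membership vector, writing it adds $O(n)$ time per query and changes no other result.

## 3 MOTIVATIONS

**Band-wise Decomposition of the Utility.** Fix a partition $\mathcal P$ of $\mathcal I$ into $J$ sets, called *bands*. A *control* on a band $I$ is a function $V(S)=c_{|S|}+\langle b,x_S\rangle$ with $b\perp\mathbf 1$. Define
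$$\|f\|_I^2=\sum_{s\in I}q_s^\star\,\mathbb E_sf^2,\qquad \sigma_I^2=\min_V\|U-V\|_I^2,\qquad \sigma_{\mathcal P}^2=\sum_{I\in\mathcal P}\sigma_I^2\le C^2 .$$
Let $v_I=\sum_{s\in I}q_s^\star v_s$ and $b_I=\sum_{s\in I}q^\star_sv_sb_s(U)/v_I$. By (1), every control satisfies
$$\|U-V\|_I^2=\sigma_I^2+\sum_{s\in I}q_s^\star\big(c_s-\mu_s(U)\big)^2+v_I\|b-b_I\|^2 . \tag{4}$$
With one band, $\sigma_{\mathcal P}^2$ is the variance of the remainder in Equation (7) of Anonymous (2026). With one band per size we write $\sigma_\star^2$. This smaller residual corresponds to the size-by-size regressions in that paper's diagnostic study.

**Limits of a Shared Slope.** SLICE does not in general reach $\sigma_\star^2$, however its coefficients are chosen. Let
$$\tau^2=\inf_{b,(\beta_s)}\sum_{s\in\mathcal I}q_s^\star v_s\|b_s(U)-\beta_sb\|^2,$$
which is positive unless all the slopes $b_s(U)$, $s\in\mathcal I$, are parallel.

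**Proposition 3.1** (Variance floor of SLICE). *With $T$ interior queries and any predictable coefficients, including the population-optimal ones,*
$$\mathrm{MSE}(\hat\phi_T^{\rm SLICE})\ge\frac{nD^\star}{T}\Big(\sigma_\star^2+\frac{n-2}{n-1}\tau^2\Big).$$

## 4 METHOD

### 4.1 Overview

Fix $\eta\in(0,1]$ and set $\theta=\eta/12$. In each band, SWEEP fits a control $\hat V$, evaluates $\phi^s(\hat V)$ by (3), and estimates $\phi^s(U-\hat V)$ from fresh queries. This is the regression adjustment of Witter et al. (2025). The new parts are the fit and the correction.

The bound $C$ is used only for clipping. If no bound is known, take $C=\infty$. This affects only the results of Section 5.2.

### 4.2 Unbiasedness by relabelling

A permutation $\pi$ acts on vectors so that $\pi\mathbf 1_A=\mathbf 1_{\pi A}$.

**Lemma 4.1** (Relabelling). *Let $\pi$ be a uniform permutation, $|A|=s$ and $\psi\perp\mathbf 1$. Then $\pi A$ is uniform among coalitions of size $s$, and*
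$$\mathbb E[\pi\psi\mid\pi A=S]=\frac{\langle\psi,x_A\rangle}{(n-1)v_s}\,x_S .$$
*Suppose further that a rule $f\mapsto\sum_tf(A_t)\psi_t$, with $|A_t|=s$ and $\psi_t\perp\mathbf 1$, returns $b$ on every game $\langle b,x_S\rangle$ with $b\perp\mathbf 1$. Then its relabelled version $\sum_tf(\pi A_t)\,\pi\psi_t$ has mean $b_s(f)$ for every game $f$.*

### 4.3 Fitting the control

Applying Lemma 4.1 to a padded Hadamard design gives the following rule, constructed in Section B.1.

**Lemma 4.2** (Slope rule). *For each $s$ there is a random linear map $\mathcal H_s$ from games to $\mathbf 1^\perp$ that uses at most $3n$ queries of size $s$, $O(n\log n)$ time and $O(n)$ memory. It maps $c+\langle b,x_S\rangle$ to $b$ for all $c\in\mathbb R$ and $b\perp\mathbf 1$. For every $f$,*
$$\mathbb E\,\mathcal H_sf=b_s(f),\qquad v_s\,\mathbb E\|\mathcal H_sf\|^2\le8\,\mathbb E_sf^2 .$$

Let $k=\lceil10/\theta\rceil$. The procedure $\mathrm{Fit}(I)$ has two steps.

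1. Independently $k$ times, draw $s\in I$ with probability $q_s^\star v_s/v_I$ and compute $\mathcal H_sU$. Project the average onto the centred ball of radius $C\sqrt{q^\star(I)/v_I}$, and call the result $\hat b$.
2. Draw $k$ independent uniform orderings of the players. For each $s\in I$, average $U(S)-\langle\hat b,x_S\rangle$ over their prefixes $S$ of length $s$. Clip the average to $[-C,C]$, and call the result $\hat\mu_s$.

It returns $\hat V(S)=\hat\mu_{|S|}+\langle\hat b,x_S\rangle$.

**Lemma 4.3** (Quality of the fit). *$\mathrm{Fit}(I)$ uses at most $4nk$ queries. It satisfies $\mathbb E\|U-\hat V\|_I^2\le(1+\theta)\sigma_I^2$, and always $\|U-\hat V\|_I^2\le9C^2q^\star(I)$.*

### 4.4 Correction blocks

A block spends $\ell$ queries at one size. Put $\lambda_s=1+na_s^2/\kappa_s^2$ and $\Lambda=\sum_{s\in\mathcal I}q_s^\star\lambda_s$. Sizes are drawn according to a small perturbation of $q^\star$, which also sums to one:
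$$\tilde q_s=q_s^\star\Big(1-2\theta+\theta\frac{\lambda_s}{\Lambda}+\theta\frac{v_s\,q^\star(I)}{v_I}\Big),\qquad s\in I . \tag{5}$$
Let $\ell_0=\lfloor\theta^2n/(150\Lambda)\rfloor$.

**Plain blocks.** If $\ell_0<\log_2n$, set $\ell=1$. A block draws a uniform $S$ of size $s$ and returns $F=(U-\hat V)(S)\,y_S$.

**Cyclic blocks.** Otherwise set $\ell=\ell_0$. Identify the players with $\mathbb Z_n$, and let $\mathcal F$ be the unnormalized discrete Fourier transform.

**Lemma 4.4** (Flat filter). *Let $d=(n-1)v_s$. In expected time $O(n\log n)$ and memory $O(n)$, one can find a coalition $A$ of size $s$ and a real vector $\psi\perp\mathbf 1$ such that $\langle\psi,x_A\rangle=d$, $\|\psi\|^2\le d/(1-\theta)$, and at every frequency*
$$|\mathcal F\psi|^2\le120d/\theta,\qquad|\mathcal F\psi|\,|\mathcal Fx_A|\le120d/\theta .$$

A block draws such a pair $(A,\psi)$, a uniform permutation $\pi$, and a uniform $\ell$-subset $\mathcal T\subseteq\mathbb Z_n$, all independently. With $\psi_t$ the shift of $\psi$ by $t$, put
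$$S_t=\pi(A+t),\qquad \zeta_t=a_s\mathbf 1+\frac{w_s}{v_s}\pi\psi_t .$$
Let $\bar V$ be $\hat V$ clipped to $[-C,C]$. The block returns
$$F=\frac1\ell\sum_{t\in\mathcal T}(U-\bar V)(S_t)\,\zeta_t+\frac1n\sum_{t\in\mathbb Z_n}(\bar V-\hat V)(S_t)\,\zeta_t . \tag{6}$$
Only the first sum queries $U$.

**Lemma 4.5** (Block moments). *Let $s\in I$, let $\hat V$ be any output of $\mathrm{Fit}(I)$, and let $r=U-\hat V$. For either kind of block,*
$$\mathbb EF=\phi^s(r),\qquad \frac{\mathbb E\|F\|^2}{\tilde q_s}\le(1+5\theta)\frac{nD^\star}{\ell}\,q_s^\star\,\mathbb E_sr^2,\qquad\frac{\|F\|}{\tilde q_s}\le\frac{2nC\sqrt{D^\star}}{\ell\sqrt\theta}.$$

### 4.5 The SWEEP estimator

Set $B=(1-2\theta)T/\ell$, $K_I=\lceil B\tilde q(I)\rceil$ and $K=\lceil4nk/(\theta\ell)\rceil$. Every fit and every block uses fresh randomness.

**Algorithm 1** SWEEP

1. Query $U(\emptyset)$ and $U([n])$, and set $\hat\phi=b_\partial$.
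2. For each band $I$, and for $i=0,\dots,K_I-1$:
   - If $K$ divides $i$, replace $\hat V$ by a new output of $\mathrm{Fit}(I)$.
   - Draw $s\in I$ with probability $\tilde q_s/\tilde q(I)$, and run a block at size $s$ to get $F$.
   - Set $X=\dfrac{\tilde q(I)}{K_I\tilde q_s}F$, and add $X+K_I^{-1}\sum_{s'\in I}\phi^{s'}(\hat V)$ to $\hat\phi$.
3. Return $\hat\phi$.

## 5 THEORY

The weights, the utility, the partition $\mathcal P$ and $\eta\in(0,1]$ are arbitrary. SWEEP is always run with a budget
$$T\ge6000\,nJ/\eta^2 . \tag{7}$$

### 5.1 Finite-sample unbiasedness

**Theorem 5.1.** *SWEEP makes at most $T$ queries, and $\mathbb E\hat\phi=\phi(U)$.*

### 5.2 Dimension-free concentration

**Theorem 5.2.** *Let $\delta\in(0,1)$ and $L=\log(3/\delta)$. With probability at least $1-\delta$,*
$$\|\hat\phi-\phi(U)\|\le3\sigma_{\mathcal P}\sqrt{\frac{nD^\star L}{T}}+\frac{1200\,nC\sqrt{D^\star}\,L}{\eta T}.$$

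**Corollary 5.3** (Query complexity). *An unbiased estimate with error at most $\epsilon$, with probability at least $1-\delta$, can be computed in $O(n)$ memory from*
$$O\Big(nJ+n\Big(\frac{D^\star\sigma_{\mathcal P}^2}{\epsilon^2}+\frac{C\sqrt{D^\star}}{\epsilon}\Big)\log\frac2\delta\Big)$$
*queries. If $\sigma_{\mathcal P}$ is unknown, a two-stage version chooses its own budget, has the same unbiasedness and accuracy, and meets this query bound in expectation.*

For $J=1$ and $\epsilon\le C\sqrt{D^\star}$, this is never of larger order than the bound of SLICE and ADALINA. For nearly linear games, the dependence on $\epsilon$ drops from $\epsilon^{-2}$ to $\epsilon^{-1}$.

### 5.3 Oracle variance with fitted coefficients

**Theorem 5.4** (Oracle inequality).
$$\mathrm{MSE}(\hat\phi)\le(1+\eta)\,\frac{nD^\star\sigma_{\mathcal P}^2}{T}.$$

In particular, SWEEP is exact when $\sigma_{\mathcal P}=0$. With one band per size, Proposition 3.1 gives, for any predictable coefficients in SLICE,
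$$\mathrm{MSE}(\hat\phi)\le(1+\eta)\Big(\mathrm{MSE}(\hat\phi_T^{\rm SLICE})-\frac{n-2}{n-1}\cdot\frac{nD^\star\tau^2}{T}\Big).$$
That partition needs a budget of order $n^2$. If the slopes vary moderately with the size, $\sigma_\star^2$ is already approached at budgets linear in $n$.

**Corollary 5.5** (Slopes of bounded variation). *Let $\mathrm{TV}=\sum_{s=1}^{n-2}\|b_{s+1}(U)-b_s(U)\|$. For $T\ge12000\,n/\eta^2$ there is a partition, not depending on $U$, for which*
$$\mathrm{MSE}(\hat\phi)\le(1+\eta)\frac{nD^\star}{T}\Big(\sigma_\star^2+O\Big(\frac{n\,\mathrm{TV}^2}{\eta^2T}\Big)\Big).$$

### 5.4 Optimality

**Theorem 5.6.** *Consider any estimator, possibly randomized, adaptive and biased, that makes at most $T$ queries. Suppose that $\mathrm{MSE}\le\Gamma\sigma_{\mathcal P}^2$ for every $U$, with $\Gamma<\infty$.*

1. *Then $T\ge(n-1)J$.*
2. *Suppose $\mathcal P$ has one band per size. For every nonempty $\mathcal J\subseteq\mathcal I$ with $N:=\min_{s\in\mathcal J}\binom ns\ge T$,*
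$$\Gamma\ge\frac{nD^\star}{T}\Big(q^\star(\mathcal J)-\frac\Lambda n\Big)_+^2\Big(1-\sqrt{T/N}\Big)^2 .$$
*For a fixed Beta Shapley value with parameters at least $1$, or a fixed weighted Banzhaf value, and $T$ at most polynomial in $n$, this gives $\Gamma\ge(1-o(1))\,nD^\star/T$.*

### 5.5 Computational complexity

**Theorem 5.7.** *For every partition, SWEEP uses $O(n)$ memory and expected time $O(T\min\{n,\Lambda\eta^{-2}\log n\})$. Every binomial mixture has $\Lambda\le69$.*

## 6 CONCLUSION

Linear memory suffices to match the best size-conditional linear control variate, although that control has quadratically many coefficients. SWEEP does so without bias, with an optimal leading constant, and from a budget of the smallest possible order. Its tail bound improves with the fit, and for binomial mixtures its arithmetic per query is logarithmic in $n$. Section G lists the limitations.

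## A AUXILIARY RESULTS

### A.1 Proof of Proposition 3.1

By Equations (9)–(13) of Anonymous (2026), the $t$-th contribution of SLICE is $(U-V_t)(S)\,y_S/q_s^\star$ plus a vector determined by $s$ and the past. Here $V_t(S)=c_{s,t}+\beta_{s,t}\langle b_t,x_S\rangle$ has predictable coefficients. The centred contributions are martingale differences. So the MSE is $T^{-2}$ times the sum of their expected conditional variances.

Put $f=U-V_t$. Given the past and $s$, the variance of the contribution is
$$nD^\star\,\mathbb E_sf^2-\|\phi^s(f)\|^2/(q_s^\star)^2 .$$
Let $e_s^2$ be the residual variance of the best affine fit to $U$ at size $s$. By (1), $\mathbb E_sf^2=e_s^2+\mu_s(f)^2+v_s\|b_s(f)\|^2$. By (2) and (3),
$$\|\phi^s(f)\|^2\le n\kappa_s^2\Big(\mu_s(f)^2+\frac{v_s\|b_s(f)\|^2}{n-1}\Big).$$
The variance is therefore at least $nD^\star\big(e_s^2+\frac{n-2}{n-1}v_s\|b_s(U)-\beta_{s,t}Pb_t\|^2\big)$. Average over $s\sim q^\star$, and use the law of total variance and $\sum_sq_s^\star e_s^2=\sigma_\star^2$. ∎

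### A.2 Proof of Lemma 4.1

Uniformity of $\pi A$ is immediate. The vector $\mathbb E[\pi\psi\mid\pi A=S]$ is invariant under all permutations that preserve $S$, so it is constant on $S$ and on its complement. It is also orthogonal to $\mathbf 1$, so it is a multiple of $x_S$. Its inner product with $x_S$ is $\langle\psi,x_A\rangle$, which determines the multiple.

For the second claim, exactness means $\sum_t\psi_tx_{A_t}^\top=P$. Taking traces gives $\sum_t\langle\psi_t,x_{A_t}\rangle=n-1$. By the first claim, the relabelled rule has mean $\mathbb E_s[f(S)x_S]/v_s=b_s(f)$. ∎

### A.3 Proof of Lemma 4.4

Draw $A$ uniformly among coalitions of size $s$, and let $\underline s=\min(s,n-s)\le2d$. Fix a nonzero frequency. Up to sign, the real part of $\mathcal Fx_A$ is a sum of $\underline s$ draws without replacement from a zero-mean population in $[-1,1]$. The same holds for the imaginary part.

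The mean of a continuous convex function of such a sum is at most its mean under sampling with replacement (Hoeffding, 1963, Theorem 4). So each part has fourth moment at most $3\underline s^2$, and $\mathbb E|\mathcal Fx_A|^4\le12\underline s^2\le48d^2$. At frequency zero, $\mathcal Fx_A=0$.

Obtain $x'$ from $x_A$ by deleting all frequencies with $|\mathcal Fx_A|^2>96d/\theta$. This set of frequencies is symmetric, so $x'$ is real. By Parseval's identity,
$$\mathbb E\big[d-\|x'\|^2\big]\le\frac{48d^2}{96d/\theta}=\frac{\theta d}2 .$$
By Markov's inequality, $\|x'\|^2\ge(1-\theta)d$ with probability at least $1/2$. Repeat until this happens, and set $\psi=d\,x'/\|x'\|^2$. The stated properties follow from $\langle x',x_A\rangle=\|x'\|^2$ and $96/(1-\theta)^2\le120$. Each trial takes two fast Fourier transforms. ∎

## B THE FIT AND THE BLOCKS

### B.1 Proof of Lemma 4.2

Let $h$ be the largest power of two not exceeding $\underline s=\min(s,n-s)$, and let $g=\lceil n/h\rceil$. Cover $[n]$ by intervals $G_1,\dots,G_g$ of length $h$. The first $g-1$ are consecutive, starting at player $1$, and $G_g$ consists of the last $h$ players. Since $h\le n/2$, $G_1$ is disjoint from the others.

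Let $\mathsf H$ be the $h\times h$ Sylvester–Hadamard matrix. Its first row is all ones, its other rows are balanced, and $\mathsf H^\top\mathsf H=h\,\mathrm{Id}$. Define $\Delta_j\in\mathbb R^h$ as follows.

- For $i\ge2$, let $G_{ji}^\pm$ be the halves of $G_j$ on which row $i$ has sign $\pm$. Let $E$ be the first $s-h/2$ players outside $G_j$. Set $\Delta_{ji}=f(G^+_{ji}\cup E)-f(G^-_{ji}\cup E)$.
- For $j\ge2$, let $E'$ be the first $s-h$ players outside $G_1\cup G_j$. Set $\Delta_{j1}=f(G_j\cup E')-f(G_1\cup E')$. Set $\Delta_{11}=0$.

The paddings exist because $h\le s\le n-h$. All queried coalitions have size $s$, and there are at most $2gh\le2(n+h-1)\le3n$ of them.

Give each player its coordinate in $\mathsf H^\top\Delta_j/h$, using the first $j$ whose interval contains it. Then apply $P$. This defines a linear rule, and $\mathcal H_s$ is its relabelled version. The fast Walsh–Hadamard transform gives the time and memory bounds.

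If $f=c+\langle b,x_S\rangle$, then $\Delta_j=\mathsf H(b_{G_j}-\bar b\mathbf 1)$, where $\bar b$ is the mean of $b$ on $G_1$. The output is $P(b-\bar b\mathbf 1)=b$. Relabelling preserves this exactness, and Lemma 4.1 gives $\mathbb E\mathcal H_sf=b_s(f)$ for all $f$.

For any $f$, the output has squared norm at most $h^{-1}\sum_{j,i}\Delta_{ji}^2$. After relabelling, each queried coalition is uniform, so $\mathbb E\Delta_{ji}^2\le4\mathbb E_sf^2$. Thus $\mathbb E\|\mathcal H_sf\|^2\le4g\,\mathbb E_sf^2$. Finally,
$$gv_s\le\frac{\underline s}{h}\cdot\frac{(n+\underline s-1)(n-\underline s)}{n(n-1)}\le\frac{\underline s}h<2 .\qquad∎$$

### B.2 Proof of Lemma 4.3

The two steps use at most $3nk$ and $nk$ queries.

Let $V_I$ be the minimizer in (4). One draw of $\mathcal H_sU$ in step 1 has mean $b_I$. By linearity and exactness, its error is $\mathcal H_s(U-V_I)$, so
$$v_I\,\mathbb E\|\mathcal H_sU-b_I\|^2=\sum_{s\in I}q_s^\star v_s\,\mathbb E\|\mathcal H_s(U-V_I)\|^2\le8\sigma_I^2 .$$
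The ball contains $b_I$, because $v_I\|b_I\|^2\le\|U\|_I^2\le C^2q^\star(I)$. Projection onto it therefore cannot increase the error, and $v_I\mathbb E\|\hat b-b_I\|^2\le8\sigma_I^2/k$.

Given $\hat b$, the $k$ values averaged at size $s$ in step 2 are independent with mean $\mu_s(U)\in[-C,C]$. Clipping cannot increase the error, so (4) gives
$$\sum_{s\in I}q_s^\star\,\mathbb E\big[(\hat\mu_s-\mu_s(U))^2\mid\hat b\big]\le\frac1k\big(\sigma_I^2+v_I\|\hat b-b_I\|^2\big).$$
Applying (4) again,
$$\mathbb E\|U-\hat V\|_I^2\le(1+1/k)(1+8/k)\sigma_I^2\le(1+10/k)\sigma_I^2\le(1+\theta)\sigma_I^2 .$$
For the last claim, each of $U$, $\hat\mu_{|S|}$ and $\langle\hat b,x_S\rangle$ has $\|\cdot\|_I$-norm at most $C\sqrt{q^\star(I)}$. ∎

### B.3 Proof of Lemma 4.5

Let $\rho=q_s^\star/\tilde q_s$, so that $\kappa_s/\tilde q_s=\rho\sqrt{D^\star}$ and $\kappa_s^2/\tilde q_s=\rho D^\star q_s^\star$. By (5) and the radius of the ball,
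$$\rho\le\frac1{1-2\theta}\le1.2,\qquad\rho\lambda_s\le\frac\Lambda\theta,\qquad\rho v_s\|\hat b\|^2\le\frac{C^2}\theta . \tag{8}$$

**Plain blocks.** The mean follows from (3). By (2), $\mathbb E\|F\|^2/\tilde q_s=\rho nD^\star q_s^\star\mathbb E_sr^2$, and $\rho\le1+5\theta$. Since $|r(S)|\le2C+\sqrt{nv_s}\|\hat b\|$, (8) gives
$$\|F\|/\tilde q_s\le C\sqrt{D^\star}\big(2.4\sqrt n+n\sqrt{1.2/\theta}\big)\le2nC\sqrt{D^\star/\theta}.$$

**Cyclic blocks: mean.** Condition on $(A,\psi)$ throughout. Averaging (6) over $\mathcal T$ gives $\bar F=n^{-1}\sum_tr(S_t)\zeta_t$. By Lemma 4.1, $S_t$ is uniform and $\mathbb E[\zeta_t\mid S_t]=y_{S_t}$. Hence $\mathbb EF=\phi^s(r)$.

**Cyclic blocks: second moment.** Let $Z$ be the matrix with columns $\zeta_t$. Up to a permutation of its rows it is circulant. Its singular values are $n|a_s|$ and the values of $(w_s/v_s)|\mathcal F\psi|$ at nonzero frequencies. Put $\gamma=\lambda_s+120/\theta$. Equation (2) reads $na_s^2+(w_s/v_s)^2d=n\kappa_s^2$, so Lemma 4.4 and (8) give
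$$\|Z\|_{\rm op}^2\le n\kappa_s^2\gamma,\qquad\|\zeta_t\|^2\le\frac{n\kappa_s^2}{1-\theta},\qquad\rho\gamma\le\frac{145\Lambda}\theta\le\frac{\theta n}\ell . \tag{9}$$
The first bound yields $\mathbb E\|\bar F\|^2\le\kappa_s^2\gamma\,\mathbb E_sr^2$.

Given $\pi$, the variance of $F$ is that of a mean of $\ell$ draws without replacement. It is at most $(\ell n)^{-1}\sum_t(U-\bar V)(S_t)^2\|\zeta_t\|^2$. Moreover $|U-\bar V|\le|r|$, because $|U|\le C$. Adding the two parts,
$$\frac{\mathbb E\|F\|^2}{\tilde q_s}\le\Big(\frac1{(1-\theta)(1-2\theta)}+\theta\Big)\frac{nD^\star}\ell q_s^\star\,\mathbb E_sr^2 .$$
The bracket is at most $1+5\theta$ for $\theta\le1/12$.

**Cyclic blocks: norm.** Let $Y$ be the matrix with columns $x_{S_t}$, and write
$$F=\frac1\ell\sum_{t\in\mathcal T}(U-\bar V)(S_t)\zeta_t+\frac1n\sum_t\big(\bar V(S_t)-\hat\mu_s\big)\zeta_t-\frac1nZY^\top\hat b .$$
The coefficients in both sums are at most $2C$ in absolute value. By (9), the two sums together have norm at most $4C\kappa_s\sqrt{\gamma n/\ell}$. After division by $\tilde q_s$, this is at most $4\sqrt{1.2\theta}\,(n/\ell)C\sqrt{D^\star}$.

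The matrix $ZY^\top$ is conjugate, by $\pi$, to a circulant. Its singular values are $(w_s/v_s)|\mathcal F\psi||\mathcal Fx_A|$. Since $(w_s/v_s)d\le n\kappa_s\sqrt{v_s}$, the last term has norm at most $(120/\theta)\kappa_s\sqrt{v_s}\|\hat b\|$. After division by $\tilde q_s$, (8) bounds this by $132\,\theta^{-3/2}C\sqrt{D^\star}$. That is at most $\sqrt\theta\,(n/\ell)C\sqrt{D^\star}$, because $n/\ell\ge150/\theta^2$.

The claim follows from $4\sqrt{1.2\theta}+\sqrt\theta\le2$. ∎

## C UNBIASEDNESS, VARIANCE AND CONCENTRATION

Let $\mathcal G$ be the $\sigma$-field generated by all the fits. The fits are mutually independent, and given $\mathcal G$ the vectors $X$ of Algorithm 1 are independent. An *epoch* is the set of at most $K$ blocks that use the same fit.

### C.1 Proof of Theorem 5.1

There are at most $B+J$ blocks and at most $B/K+J$ fits. Since $4nk/K\le\theta\ell$, the number of queries is at most
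$$2+(1+\theta)B\ell+J(n+4nk)\le(1-\theta)T+41nJ/\theta\le T,$$
where the last step uses (7).

For a block in band $I$, Lemma 4.5 gives $\mathbb E[X\mid\mathcal G]=K_I^{-1}\sum_{s\in I}\phi^s(U-\hat V)$. Summing over blocks and using (3),
$$\hat\phi-\phi(U)=\sum_{\rm blocks}\big(X-\mathbb E[X\mid\mathcal G]\big), \tag{10}$$
which has mean zero. ∎

### C.2 Proof of Theorem 5.4

By Lemma 4.5 and $\tilde q(I)/K_I\le1/B$, a block in band $I$ satisfies
$$\mathbb E[\|X\|^2\mid\mathcal G]=\frac{\tilde q(I)}{K_I^2}\sum_{s\in I}\frac{\mathbb E[\|F\|^2\mid s,\hat V]}{\tilde q_s}\le\frac{(1+5\theta)nD^\star}{B\ell}\cdot\frac{\|U-\hat V\|_I^2}{K_I}. \tag{11}$$
Let $W=\sum_{\rm blocks}\mathbb E[\|X\|^2\mid\mathcal G]$ and $\bar W=\mathbb EW$. By (10), conditional independence and Lemma 4.3,
$$\mathrm{MSE}(\hat\phi)\le\bar W\le\frac{(1+5\theta)(1+\theta)}{1-2\theta}\cdot\frac{nD^\star\sigma_{\mathcal P}^2}T\le(1+\eta)\frac{nD^\star\sigma_{\mathcal P}^2}T. \tag{12}$$
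The last step holds because $\eta=12\theta$ and $29\theta^2\le4\theta$. ∎

### C.3 Proof of Corollary 5.5

Let $M=\lfloor\eta^2T/(12000n)\rfloor\ge1$. Scan $\mathcal I$ in increasing order. Take each band to be the longest run of $q^\star$-mass at most $1/M$, or a single size if that size alone is heavier. Any two consecutive bands have total mass above $1/M$. So $J\le2M$, and (7) holds.

On each band use the exact means and the slope of its first size. Let $\mathrm{TV}_I$ be the variation of the slopes across band $I$. The excess over the size-by-size fits is zero for a single size, and otherwise at most $\mathrm{TV}_I^2/M$, since $v_s\le1$. Hence $\sigma_{\mathcal P}^2\le\sigma_\star^2+\mathrm{TV}^2/M$, and Theorem 5.4 applies. ∎

### C.4 Two inequalities

Let $\xi_i$ be independent centred vectors in a Hilbert space, with $\|\xi_i\|\le a$ and $\sum_i\mathbb E\|\xi_i\|^2\le b^2$. The Bernstein form of Pinelis (1994, Theorem 3.4) states that $\mathbb P(\|\sum_i\xi_i\|\ge t)\le2\exp\big(-t^2/(2b^2+2at/3)\big)$. So with probability at least $1-2e^{-L}$,
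$$\Big\|\sum_i\xi_i\Big\|\le\sqrt{2b^2L}+\tfrac23aL . \tag{13}$$

Next, let $\Xi$ be a sum of independent variables in $[0,a]$. Each of
$$\Xi\le2\,\mathbb E\Xi+aL,\qquad\mathbb E\Xi\le2\,\Xi+2aL \tag{14}$$
holds with probability at least $1-e^{-L}$. This is Markov's inequality for $e^{\pm\Xi/a}$, using $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

### C.5 Proof of Theorem 5.2

Let $R=400\,nC\sqrt{D^\star}/(\eta T)$. Since $B\ell\ge T/1.2$, Lemma 4.5 gives $\|X\|\le2.4\,nC\sqrt{D^\star}/(\sqrt\theta\,T)\le R$.

Write $W=\sum_eW_e$ as a sum over epochs. Each $W_e$ depends on one fit, so these terms are independent. We have $q^\star(I)\le1.2K_I/B$ and $K\ell\le41n/\theta^2$. Hence (11) and the deterministic bound of Lemma 4.3 give
$$W_e\le10.8\,(1+5\theta)\frac{K\ell\,nD^\star C^2}{(B\ell)^2}\le\frac{904\,n^2D^\star C^2}{\theta^2T^2}\le R^2 .$$
By (14), $W\le2\bar W+R^2L$ with probability at least $1-e^{-L}$. Now condition on $\mathcal G$ and apply (13) to (10), with $a=2R$ and $b^2=W$. For any $L>0$, with probability at least $1-3e^{-L}$,
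$$\|\hat\phi-\phi(U)\|\le\sqrt{4\bar WL+2R^2L^2}+\tfrac43RL\le2\sqrt{\bar WL}+3RL . \tag{15}$$
Substituting (12) finishes the proof. ∎

### C.6 Proof of Corollary 5.3

The first claim is Theorem 5.2 with $\eta=1$.

For the second, let $\eta=1$ and $L=\log(5/\delta)$. Let $T_0$ be the least budget that satisfies (7) and $RL\le\epsilon/16$. Run SWEEP once with budget $T_0$, and record $Q=\sum_{\rm blocks}\|X\|^2$. Then return the average of $N=1+\lfloor64QL/\epsilon^2\rfloor$ fresh runs with budget $T_0$.

The fresh runs are independent of $N$, so their average is unbiased. Since $\mathbb EQ=\bar W$, (12) bounds the expected number of queries by $2T_0+128\,nD^\star\sigma_{\mathcal P}^2L/\epsilon^2$.

Apply the second inequality of (14) to $W$, and then to $Q$ given $\mathcal G$. With probability at least $1-2e^{-L}$, this gives $\bar W\le4Q+6R^2L$. Given $N$, the proof of (15) applies to the average, with $\bar W/N$ and $R/N$ in place of $\bar W$ and $R$. So with probability at least $1-5e^{-L}$, the error is at most
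$$4\sqrt{QL/N}+(2\sqrt6+3)RL\le\epsilon .\qquad∎$$

## D COMPUTATIONAL COMPLEXITY

This section proves Theorem 5.7.

### D.1 Time and memory

SWEEP stores the running estimate, one control, tables indexed by size, and the work space of one fit or block. Each takes $O(n)$ memory.

Membership tests take $O(1)$ time. For a prefix, compare a rank with $s$. For a cyclic block, test whether $\pi^{-1}(i)-t\in A$. For the slope rule, compare $\pi^{-1}(i)$ with interval endpoints and read one entry of $\mathsf H$, which is given by the tabulated parity of a bitwise AND.

A fit takes $O(kn\log n)$ time, using prefix sums in step 2. By the count in Section C.1 there are at most $T/(4nk)$ fits, so together they take $O(T\log n)$ time.

A plain block takes $O(n)$ time, and plain blocks are used only when $n=O(\Lambda\eta^{-2}\log n)$. In a cyclic block, the values $\hat V(S_t)$ and the sum (6) are each one circulant product. So the block takes $O(n\log n)$ expected time for $\ell$ queries. Here $\ell\ge\log_2n$ and $\ell=\Omega(\eta^2n/\Lambda)$, which gives the stated bound.

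### D.2 The bound on $\Lambda$

We have $\Lambda-1=n\sum_s(a_s^2/\kappa_s)\big/\sum_s\kappa_s$, with the convention $0/0=0$.

**Point masses.** Let $\nu$ be the point mass at $t$. By symmetry assume $t\le1/2$. For $t=0$ the ratio equals $1$. For $t>0$, let $\xi\sim\mathrm{Bin}(n,t)$, $u=nt$, and $\Phi_s=s(1-t)^2+(n-s)t^2\ge s/4$. Direct substitution gives
$$a_s=\mathbb P(\xi=s)\frac{s-u}{nt(1-t)},\qquad\kappa_s=\mathbb P(\xi=s)\frac{\sqrt{\Phi_s}}{\sqrt n\,t(1-t)} .$$
Hence
$$\Lambda-1\le4\,\frac{\mathbb E[(\xi-u)^2\xi^{-1/2};\,\xi\ge1]}{\mathbb E[\xi^{1/2};\,\xi\le n-1]} .$$

For the numerator, $\mathbb E(\xi-u)^4\le3u(1+u)$. Using $\mathbb P(\xi\ge1)\le u$ and $\mathbb E(1+\xi)^{-1}\le1/u$,
$$\mathbb E[\xi^{-1};\,\xi\ge1]\le\min\{u,2/u\}\le6u/(1+u)^2 .$$
By Cauchy–Schwarz, the numerator is at most $\sqrt{18}\,u/\sqrt{1+u}$.

The denominator equals $u\,\mathbb E[(1+\xi')^{-1/2};\,\xi'\le n-2]$, where $\xi'\sim\mathrm{Bin}(n-1,t)$. The integrand is decreasing and $\mathbb P(\xi'\le n-2)\ge1/2$. So the denominator is at least $\frac u2\,\mathbb E(1+\xi')^{-1/2}\ge u/(2\sqrt{1+u})$, by Jensen's inequality. Thus $\Lambda-1\le8\sqrt{18}\le34$.

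**Mixtures.** Write $a_s(t)$ and $\kappa_s(t)$ for the point-mass quantities. The number $\kappa_s$ is the Euclidean norm of a nonnegative two-dimensional vector that is linear in $\nu$. Comparing with the $\ell_1$ norm gives $\int\kappa_s(t)\,d\nu\le\sqrt2\,\kappa_s$. By Cauchy–Schwarz, $a_s^2/\kappa_s\le\sqrt2\int a_s(t)^2/\kappa_s(t)\,d\nu$. Therefore
$$n\sum_s\frac{a_s^2}{\kappa_s}\le34\sqrt2\int\sum_s\kappa_s(t)\,d\nu\le68\sum_s\kappa_s .\qquad∎$$

## E LOWER BOUNDS

### E.1 Proof of Theorem 5.6, part 1

The estimator must be exact almost surely whenever $\sigma_{\mathcal P}=0$. In particular, it returns $0$ on the zero game. Fix a collection of coalitions that is, with positive probability, exactly the collection queried on that game.

If $T<(n-1)J$, some band $I$ contains the sizes of at most $n-2$ of these coalitions. Choose a nonzero $b\perp\mathbf 1$ orthogonal to their vectors $x_S$. The game $U(S)=\langle b,x_S\rangle\mathbf 1\{|S|\in I\}$ has $\sigma_{\mathcal P}=0$ and $\phi(U)=(\sum_{s\in I}w_s)\,b\ne0$. With positive probability the estimator sees only zeros on $U$ and returns $0$, a contradiction. ∎

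### E.2 Proof of Theorem 5.6, part 2

Let $U(S)=\langle\beta_s,x_S\rangle+\xi_S$ for $s=|S|\in\mathcal J$, and $U(S)=0$ otherwise. Here $\beta_s\sim\mathcal N(0,\omega P)$ and $\xi_S\sim\mathcal N(0,1)$ are all independent. Then $\mathbb E\sigma_\star^2\le1$, so the estimator's average MSE is at most $\Gamma$. By (3),
$$P\phi(U)=\sum_{s\in\mathcal J}w_s\beta_s+\sum_{s\in\mathcal J}w_sb_s(\xi).$$
Put $G=\sum_{s\in\mathcal J}w_s\sqrt{(n-1)/v_s}$. Since $\mathbb E\|b_s(\xi)\|^2=(n-1)\big/\big(v_s\binom ns\big)$, the second sum has root mean square at most $G/\sqrt N$.

Condition on the estimator's randomness and its transcript, which contains $T_s$ distinct coalitions of size $s$. Each query is determined by earlier answers, so the likelihood is the product of the Gaussian densities of the answers. The $\beta_s$ are therefore conditionally independent Gaussians on $\mathbf 1^\perp$, with precision $\omega^{-1}P+\sum x_Sx_S^\top$, summed over the queried coalitions of size $s$.

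This precision has trace $(n-1)(\omega^{-1}+T_sv_s)$. So the covariance has trace at least $(n-1)/(\omega^{-1}+T_sv_s)$. By Cauchy–Schwarz, any estimate of $\sum_sw_s\beta_s$ has conditional MSE at least
$$\sum_{s\in\mathcal J}\frac{(n-1)w_s^2}{\omega^{-1}+T_sv_s}\ge\frac{G^2}{T+\sum_{s\in\mathcal J}(\omega v_s)^{-1}} .$$
The triangle inequality in $L^2$ and the limit $\omega\to\infty$ give $\sqrt\Gamma\ge G(T^{-1/2}-N^{-1/2})$. By (2),
$$G=\sqrt n\sum_{s\in\mathcal J}\sqrt{\kappa_s^2-a_s^2}\ge\sqrt n\sum_{s\in\mathcal J}\Big(\kappa_s-\frac{a_s^2}{\kappa_s}\Big)\ge\sqrt{nD^\star}\Big(q^\star(\mathcal J)-\frac\Lambda n\Big).$$
This proves the general bound.

For the named families, let $T\le n^c$ with $c$ a fixed integer, and take $\mathcal J=\{c+1,\dots,n-c-1\}$. Then $T/N\to0$, and $\Lambda\le69$ by Section D.2. At the $2c$ omitted sizes, $m_s,m_{s+1}=O(1/n)$, so $\kappa_s=O(n^{-1/2})$. Also $\kappa_s\ge m_s$, so $\sqrt{D^\star}\ge1-m_n\to1$. Hence $q^\star(\mathcal J)\to1$. ∎

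## F EXTENDED RELATED WORK

### F.1 Linear-memory sampling

The distribution $q^\star$ and the constant $D^\star$ come from Li & Yu (2024) and Li et al. (2026). The latter raise the question of provably reducing the MSE in $\Theta(n)$ space and answer it with a scalar control. Size-wise controls with closed-form centering, fitted on earlier queries, are the contribution of Anonymous (2026), which is the starting point of this paper.

### F.2 Regression and surrogates

For the Shapley value, Musco & Witter (2025) prove a guarantee proportional to the residual of one linear fit. It needs a budget of order at least $n\log n$ and a dense regression. Witter et al. (2025) obtain unbiasedness by cross-fitting and bound the error by the residual of the learned surrogate. Liu et al. (2026) identify the first-order MSE of surrogate-adjusted estimators and control its remainder, for representative estimators, at budgets $n\,\mathrm{polylog}\,n$. Theorem 5.4 compares with the best control in its class, has no remainder, and is attained in linear memory for every semi-value.

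### F.3 Structured designs

Hadamard designs for linear effects are classical (Plackett & Burman, 1946), as are randomized designs for integration (Owen, 1992). Subsampling a structured point set while keeping its fast transform is used for function reconstruction by Bartel et al. (2022). For Shapley values, Uribarri & Matakos (2026) build deterministic rules from orthogonal arrays, and arXiv:2612.49776 uses the Fourier structure of a design to speed up Bayesian estimation. Section E.1 is the standard hidden-game argument, which Uribarri & Matakos apply to games of bounded interaction order. The two-stage budget in Section C.6 follows Stein (1945).

## G LIMITATIONS AND FUTURE WORK

The results are theoretical, and we report no experiments. The numerical constants are large and have not been optimized. In particular, the guarantees start at the budget (7), whereas SLICE is unbiased for every $T\ge1$, and cyclic blocks take effect only for very large $n$. The tail bound needs a known $C$, and the logarithmic time bound needs the query interface of Section 2.3.

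Theorem 5.6 concerns guarantees stated in terms of $\sigma_{\mathcal P}$. It does not exclude further gains on particular games from adaptive size allocation or nonlinear surrogates. We leave open whether controls with pairwise interactions can be matched within the same memory and time.
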